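# Mixed Equilibrium Problems and a Stability Criterion for Nonvariational Harmonic Maps into Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We use mixed equilibrium problems to construct equivariant harmonic maps for operators with no variational structure, such as those defining Hermitian and affine harmonic maps. Let $L$ be a smooth second-order elliptic operator with $L1=0$ on a closed manifold whose fundamental group acts isometrically on a Hadamard space $X$. First, we identify the equivariant $L$-harmonic maps with the solutions of a mixed equilibrium problem and construct its resolvent. We then attach a degree to each fixed point at infinity and prove, for every $X$, that approximate solutions exist if and only if no degree is negative. If $X$ is proper or Gromov hyperbolic and all degrees are positive, an exact solution exists. For proper $X$, positivity is equivalent to the solution set being nonempty and bounded. For $\mathbb R$-trees, a solution exists if and only if no degree is negative. Finally, we deduce that the fundamental group of a compact complex surface of class VII is never a nontrivial amalgamated free product.

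## 1. Introduction

Given a set $\mathcal C$, a function $\Psi:\mathcal C\to\mathbb R$ and a bifunction $F:\mathcal C\times\mathcal C\to\mathbb R$, the mixed equilibrium problem (MEP) is to

$$\text{find } u\in\mathcal C \text{ such that } F(u,v)+\Psi(v)-\Psi(u)\ge 0\quad\forall v\in\mathcal C.\tag{1}$$

Izuchukwu et al. [1] studied (1) in Hadamard spaces, building on Kumam and Chaipunya [2]; see [3] for recent work on resolvents in this setting. They assume that $F(u,\cdot)$ is convex and impose a coercivity condition involving a compact set. One of their motivations is that harmonic maps minimize a convex energy on a Hadamard space. This is the case $F=0$, and its basic existence theorem reads as follows.

**Theorem 1** (see [4, 5]). *Let the fundamental group of a closed Riemannian manifold act isometrically on a proper Hadamard space $X$, with no fixed point at infinity. Then there is an equivariant Lipschitz map from the universal cover to $X$ that minimizes the energy.*

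Theorem 1 extends results of Donaldson, Corlette and Labourie for smooth targets, and of Gromov and Schoen for buildings [6–9]. However, several harmonic map equations of geometry do not come from an energy. They include the Hermitian harmonic maps of Jost and Yau [10], affine harmonic maps [11] and $V$-harmonic maps [12].

Jost and Yau proved an existence theorem for smooth nonpositively curved targets, and they observed that existence can fail. For flat bundles over Hermitian manifolds, Lübke [13] related existence to a stability condition. For singular targets, Sturm [14] treated the Dirichlet problem using semigroups that need not be symmetric, and the regularity of the variational heat flow was established recently [15, 16]. To our knowledge, no counterpart of Theorem 1 was known for nonvariational equations with singular targets.

We obtain such a counterpart, and identify the obstruction to existence, by showing that these equations are instances of (1) with $F\neq0$.

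Throughout, $M$ is a closed connected manifold with universal cover $\widetilde M$, and $G=\pi_1(M)$ acts isometrically on a Hadamard space $X$. The operator $L$ on $M$ is locally $a^{ij}\partial_i\partial_j+b^i\partial_i$, with smooth coefficients and $(a^{ij})$ positive definite. We give $M$ the Riemannian metric $(a^{ij})^{-1}$. There is a unique smooth positive probability measure $\mu$ with $\int Lf\,d\mu=0$ for all smooth $f$. Hence

$$L=\operatorname{div}_\mu\nabla+B,$$

where $B$ is a vector field whose flow $\Phi_t$ preserves $\mu$. All these objects are lifted to $\widetilde M$.

A locally Lipschitz map $u:\widetilde M\to X$ is called **$L$-harmonic** if, in the sense of distributions,

$$L\,d^2(u,p)\ge 2|\nabla u|^2\qquad\forall p\in X.\tag{2}$$

For smooth maps into Hadamard manifolds, this is the usual equation (Remark 1). Let $\mathcal C$ be the set of equivariant maps of finite energy, and put

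$$D^2(u,v)=\int_M d^2(u,v)\,d\mu,\qquad \Psi(u)=\frac12\int_M|\nabla u|^2d\mu,\qquad F(u,v)=\frac12\frac{d}{dt}\Big|_{t=0}D^2(u\circ\Phi_t,v).\tag{3}$$

The **residual** $\operatorname{res}(u)$ is the least $r\in[0,\infty]$ such that $F(u,v)+\Psi(v)-\Psi(u)\ge-rD(u,v)$ for all $v\in\mathcal C$ different from $u$.

If $G$ fixes $\xi\in\partial X$, the Busemann function $b_\xi$ satisfies $b_\xi\circ\gamma=b_\xi+\chi_\xi(\gamma)$ for a homomorphism $\chi_\xi:G\to\mathbb R$. We define

$$\deg\xi=\int_M Bf\,d\mu,\tag{4}$$

where $f\in W^{1,1}_{\rm loc}(\widetilde M)$ is any function with $f\circ\gamma=f+\chi_\xi(\gamma)$ for all $\gamma\in G$. Two choices of $f$ differ by a function on $M$, so they give the same value. The action is **stable** if every fixed point in $\partial X$ has positive degree, and **semistable** if every such point has nonnegative degree.

**Theorem 2.** *For the data (3), the following hold.*

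*(i) The solutions of MEP (1) are exactly the equivariant $L$-harmonic maps.*

*(ii) For every Hadamard space $X$,*

$$m:=\inf_{u\in\mathcal C}\operatorname{res}(u)=\max\Big\{0,\ \sup_{\xi\ \mathrm{fixed}}(-\deg\xi)\Big\}.\tag{5}$$

*In particular, semistability is necessary for a solution to exist. If $m>0$, exactly one fixed point has degree $-m$.*

*(iii) If $X$ is proper or Gromov hyperbolic and the action is stable, then a solution exists.*

*(iv) If $X$ is proper, the action is stable if and only if the solution set is nonempty and $D$-bounded.*

*(v) If $X$ is a complete $\mathbb R$-tree, a solution exists if and only if the action is semistable.*

When $B=0$, all degrees vanish and (iii) recovers Theorem 1. For $L=\Lambda_\omega i\partial\bar\partial$, we obtain Hermitian harmonic maps from arbitrary compact Hermitian manifolds into trees and locally finite buildings, for all stable actions. A solution may exist even when the energy has no minimizer (Section 7).

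As an application, we prove that every action of the fundamental group of a class VII surface on a simplicial tree fixes a point or an end. Tree actions of Kähler groups were treated by Gromov and Schoen [9]. Carlson and Toledo [17] studied class VII groups through finite-dimensional smooth targets.

Several ideas are borrowed. Extracting a destabilizing object from a divergent family of regularized solutions goes back to Uhlenbeck and Yau [18]. Formula (5) is a nonvariational analogue of the duality between the least slope of a convex function and its slope at infinity (see [19, 20]). Inequality (2) is a known property of energy minimizers [9, 21, 22]. The local regularity argument adapts ideas of Jost and Lin [21, 22], the use of $d(u(x),u(y))$ by Zhang and Zhu (see [16]), and the reflection coupling of Lindvall and Rogers [23].

Section 2 collects background material. Section 3 constructs the resolvent, with no compactness assumption and no convexity of $F(u,\cdot)$. Section 4 proves Theorem 2(i), and Section 5 proves the remaining parts. Section 6 contains the application, and Section 7 gives examples.

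## 2. Preliminaries

### 2.1. Geometry of Hadamard Spaces

We refer to [24, 25] for this subsection.

**Definition 1.** A Hadamard space is a complete CAT(0) space. Its quasilinearization is

$$\langle\overrightarrow{ab},\overrightarrow{ce}\rangle=\tfrac12\big(d^2(a,e)+d^2(b,c)-d^2(a,c)-d^2(b,e)\big).$$

The Cauchy–Schwarz inequality $|\langle\overrightarrow{ab},\overrightarrow{ce}\rangle|\le d(a,b)d(c,e)$ holds. Expanding the definition, and using this inequality for (7), we get

$$\langle\overrightarrow{az},\overrightarrow{zz'}\rangle+\langle\overrightarrow{a'z'},\overrightarrow{z'z}\rangle=\langle\overrightarrow{aa'},\overrightarrow{zz'}\rangle-d^2(z,z'),\tag{6}$$

$$\langle\overrightarrow{az},\overrightarrow{zy}\rangle\le d(a,y)d(z,y)-d^2(z,y).\tag{7}$$

For $a_t=(1-t)a\oplus tb$, the CAT(0) inequality gives

$$d^2(a',a_t)-d^2(a,a_t)\le d^2(a,a')+t\big(d^2(a',b)-d^2(a,b)\big).\tag{8}$$

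**Definition 2.** The boundary $\partial X$ is the set of asymptote classes of geodesic rays. Fix $o\in X$, and let $c$ be the ray from $o$ to $\xi$. We put $b_\xi(p)=\lim_{s\to\infty}(d(p,c(s))-s)$. We write $p_n\to\xi$ if the segments $[o,p_n]$ converge pointwise to $c$.

If $p_n\to\xi$, then $d(\cdot,p_n)-d(o,p_n)\to b_\xi$ uniformly on bounded sets. If $d(o,p_n)\to\infty$ and the comparison angle at $o$ between $p_n$ and $p_k$ tends to $0$ as $n,k\to\infty$, then $p_n$ converges to a boundary point, by completeness.

Let $P^\xi_sp$ be the point at distance $s$ from $p$ on the ray from $p$ to $\xi$. The map $P_s^\xi$ is nonexpansive and commutes with the isometries fixing $\xi$. Since horoballs are convex, $P^\xi_sp$ is the only point $q$ with $d(p,q)\le s$ and $b_\xi(q)\le b_\xi(p)-s$.

### 2.2. Equivariant Sobolev Maps

Let $\mathcal H$ be the space of measurable, essentially separably valued, equivariant maps $u:\widetilde M\to X$ with $d(u,o)\in L^2_{\rm loc}$, modulo equality a.e. Then $(\mathcal H,D)$ is a Hadamard space, and its geodesics are pointwise geodesics. We set $\Psi=\infty$ outside $\mathcal C$.

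**Lemma 1** (see [26, 27] and [16, Proposition 2.1]).

*(i) $\Psi$ is lower semicontinuous on $\mathcal H$, and $\sqrt\Psi$ is convex. There is an equivariant Lipschitz map $\varphi$.*

*(ii) A Sobolev map $u$ has a nonnegative symmetric pullback tensor $\pi^u\in L^1_{\rm loc}$, and $|\nabla u|^2=a^{ij}\pi^u_{ij}$. If $V$ is a smooth vector field with flow $\Phi^V_t$, then*

$$d(u\circ\Phi^V_t,u)/|t|\to\pi^u(V,V)^{1/2}\quad\text{in }L^2_{\rm loc}\text{ as }t\to0.$$

*Composition with a nonexpansive map does not increase $\pi^u$.*

*(iii) On small balls, $\inf_p\int_{B_r}d^2(u,p)\,d\mu\le Cr^2\int_{B_{2r}}|\nabla u|^2d\mu$.*

Fix $\varphi$ and a relatively compact fundamental domain $\mathcal F\subset\widetilde M$. For $u\in\mathcal C$, let $p(u)$ minimize $p\mapsto\int_{\mathcal F}d^2(u,p)\,d\mu$. Chaining (iii) along finitely many balls shows that $u$ is within $C_\gamma\sqrt{\Psi(u)}$ of a constant in $L^2(\mathcal F\cup\gamma\mathcal F)$. By equivariance,

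$$\|d(u,p(u))\|_{L^2(\mathcal F)}\le C\sqrt{\Psi(u)},\qquad d(p(u),\gamma p(u))\le C_\gamma\sqrt{\Psi(u)}.\tag{9}$$

Since $\mu(\mathcal F)=1$, it follows that

$$|d(p(u),p(v))-D(u,v)|\le C\big(\sqrt{\Psi(u)}+\sqrt{\Psi(v)}\big).\tag{10}$$

From now on, $o=p(\varphi)$.

## 3. Existence and Uniqueness of the Resolvent

In this section, $(\mathcal H,D)$ may be any Hadamard space, and $\Psi:\mathcal H\to[0,\infty]$ any convex lower semicontinuous function with nonempty domain $\mathcal C$. Let $(T_t)_{t\in\mathbb R}$ be a one-parameter group of isometries of $\mathcal H$ such that, for some constant $K$,

$$D(T_tx,x)\le c(x)|t|,\qquad c(x):=K\sqrt{\Psi(x)},\qquad x\in\mathcal C.\tag{11}$$

The maps $T_tu=u\circ\Phi_t$ are an example. They are isometries because $\Phi_t$ preserves $\mu$. To get (11), let $N\to\infty$ in $D(T_tu,u)\le N D(T_{t/N}u,u)$ and use Lemma 1(ii).

### 3.1. The Bifunction of an Isometric Flow

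**Lemma 2.** *For $x,y,y'\in\mathcal C$, the derivative $F(x,y)=\frac12\frac d{dt}\big|_{t=0}D^2(T_tx,y)$ exists, and:*

*(i) $F(x,y)=-F(y,x)$ and $|F(x,y)-F(x,y')|\le c(x)D(y,y')$;*

*(ii) $F(x,(1-t)x\oplus ty)=tF(x,y)$ for $t\in[0,1]$;*

*(iii) $\big|h^{-1}\langle\overrightarrow{(T_hx)x},\overrightarrow{xy}\rangle-F(x,y)\big|\le\frac h2c(x)(c(x)+c(y))$ for $h>0$.*

*Proof.* Put $g(t)=\frac12D^2(T_tx,y)$, so that $g(t+k)=\frac12D^2(T_tx,T_{-k}y)$. Cauchy–Schwarz gives

$$|g(t+h+k)-g(t+h)-g(t+k)+g(t)|\le c(x)c(y)|hk|.$$

Thus $|g''|\le c(x)c(y)$ as a distribution, and $g\in C^{1,1}$. Part (iii) follows, because the quasilinearization in (iii) equals $g(h)-g(0)-\frac12D^2(T_hx,x)$.

The identity $D(T_ty,x)=D(T_{-t}x,y)$ gives skew-symmetry. Cauchy–Schwarz for $\overrightarrow{x(T_hx)}$ and $\overrightarrow{yy'}$ gives the Lipschitz bound. For (ii), apply (8) with $a=x$, $a'=T_hx$ and $b=y$, divide by $h$, and let $h\to0$ from both sides. □

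### 3.2. Construction of the Resolvent

**Theorem 3.** *For each $\bar x\in\mathcal H$ and $\lambda>0$, there is a unique $z=J_\lambda\bar x\in\mathcal C$ such that*

$$F(z,y)+\Psi(y)-\Psi(z)+\frac1\lambda\langle\overrightarrow{\bar xz},\overrightarrow{zy}\rangle\ge0\qquad\forall y\in\mathcal C.\tag{12}$$

*Proof.* For $h>0$ and $a\in\mathcal H$, let $Q_ha$ minimize $\Psi+\frac1{2\lambda}D^2(\cdot,\bar x)+\frac1{2h}D^2(\cdot,a)$. By strong convexity, $z=Q_ha$ satisfies

$$\Psi(y)-\Psi(z)+\frac1\lambda\langle\overrightarrow{\bar xz},\overrightarrow{zy}\rangle+\frac1h\langle\overrightarrow{az},\overrightarrow{zy}\rangle\ge0\qquad\forall y\in\mathcal C.\tag{13}$$

Adding two such inequalities and using (6) shows that $Q_h$ is $\frac{\lambda}{\lambda+h}$-Lipschitz. Let $z_h$ be the fixed point of $Q_hT_h$.

Fix $y_0\in\mathcal C$. By (6), Cauchy–Schwarz and (11),

$$\langle\overrightarrow{(T_hz_h)z_h},\overrightarrow{z_hy_0}\rangle\le-\langle\overrightarrow{(T_hy_0)y_0},\overrightarrow{y_0z_h}\rangle\le h\,c(y_0)D(z_h,y_0).$$

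Hence (13) and (7) give

$$\Psi(z_h)+\lambda^{-1}D^2(z_h,y_0)\le\Psi(y_0)+\big(c(y_0)+\lambda^{-1}D(\bar x,y_0)\big)D(z_h,y_0).$$

So $\Psi(z_h)$ is bounded independently of $h$. Lemma 2(iii) now turns (13) into

$$F(z_h,y)+\Psi(y)-\Psi(z_h)+\frac1\lambda\langle\overrightarrow{\bar xz_h},\overrightarrow{z_hy}\rangle\ge-Ch(1+c(y)).\tag{14}$$

Take $y=z_k$, exchange $h$ and $k$, and add. This yields $D^2(z_h,z_k)\le C'\lambda(h+k)$. Thus $z_h$ converges as $h\to0$, and its limit $z$ lies in $\mathcal C$ by lower semicontinuity. Since $F(z_h,y)=-F(y,z_h)\to F(z,y)$, (14) implies (12).

Uniqueness follows by adding two copies of (12) and using (6). □

### 3.3. Basic Properties of the Resolvent

Define $\operatorname{res}$ as in the introduction, and put $m=\inf_{\mathcal C}\operatorname{res}$.

**Theorem 4.** *Let $\bar x\in\mathcal H$, $z_\lambda=J_\lambda\bar x$ and $R_\lambda=D(\bar x,z_\lambda)$. All limits below are as $\lambda\to\infty$.*

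*(i) $D(z_\lambda,x)\le D(\bar x,x)+\lambda\operatorname{res}(x)$ for $x\in\mathcal C$, and $R_\lambda/\lambda\to m<\infty$.*

*(ii) If (1) is solvable, $z_\lambda$ converges strongly to the solution nearest to $\bar x$. Otherwise, $R_\lambda\to\infty$.*

*(iii) If $m>0$, the segments $[\bar x,z_\lambda]$ converge to a geodesic ray.*

*Proof.* (i) Add (12) with $y=x$ to the inequality defining $\operatorname{res}(x)$, tested at $z_\lambda$. We obtain

$$\langle\overrightarrow{\bar xz_\lambda},\overrightarrow{z_\lambda x}\rangle\ge-\lambda\operatorname{res}(x)D(z_\lambda,x).\tag{15}$$

With (7), this proves the first assertion, and hence $\limsup R_\lambda/\lambda\le m$. On the other hand, (12) gives $m\le\operatorname{res}(z_\lambda)\le R_\lambda/\lambda$.

(ii) For $\lambda<\nu$, adding the two resolvent inequalities gives

$$D^2(z_\lambda,z_\nu)\le\frac{\nu-\lambda}{\nu+\lambda}\,(R_\nu^2-R_\lambda^2).\tag{16}$$

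So $R_\lambda$ is nondecreasing. If it is bounded, $z_\lambda$ is Cauchy, and passing to the limit in (12) shows that its limit solves (1). If $x$ is any solution, (15) gives $R_\lambda\le D(\bar x,x)$. This proves (ii).

(iii) Put $m_\lambda=R_\lambda/\lambda$. By (16), the cosine of the comparison angle at $\bar x$ between $z_\lambda$ and $z_\nu$ is at least

$$\frac{\lambda m_\lambda^2+\nu m_\nu^2}{(\lambda+\nu)m_\lambda m_\nu}.$$

By (i), this tends to $1$ as $\lambda,\nu\to\infty$. □

## 4. Equilibrium Points and $L$-Harmonic Maps

We return to the data (3). Let $u\in\mathcal C$ be Lipschitz. By Cauchy–Schwarz, the function $d^2(u,p)-d^2(u,p')$ is $2\operatorname{Lip}(u)d(p,p')$-Lipschitz. Let $Y\subset X$ be separable. Rademacher's theorem, applied to a countable dense subset of $Y$, shows that at almost every $x$ all the functions $d^2(u,p)$, $p\in Y$, are differentiable. Their differentials $\theta_u(x,p)$ satisfy

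$$|\theta_u(x,p)-\theta_u(x,p')|\le2\operatorname{Lip}(u)\,d(p,p').\tag{17}$$

By dominated convergence,

$$F(u,v)=\frac12\int_M\theta_u(x,v(x))(B)\,d\mu(x),\qquad v\in\mathcal C.\tag{18}$$

**Lemma 3.** *Let $u,v$ be Sobolev maps on a coordinate chart. Put $\rho(x,y)=d(u(x),v(y))$ and $w=\rho^2$. Then $\partial_{x_i}\partial_{y_j}w\in L^1_{\rm loc}$. For almost every $(x,y)$ and all vectors $\alpha,\beta$,*

$$\alpha^i\beta^j\partial_{x_i}\partial_{y_j}w\ge(\alpha^i\partial_{x_i}\rho+\beta^j\partial_{y_j}\rho)^2-\pi^u_x(\alpha,\alpha)-\pi^v_y(\beta,\beta).\tag{19}$$

*Proof.* Cauchy–Schwarz for $\overrightarrow{ab}$ and $\overrightarrow{a'b'}$ can be written as

$$d^2(a',b')-d^2(a',b)-d^2(a,b')+d^2(a,b)\ge\big(d(a',b')-d(a,b)\big)^2-d^2(a,a')-d^2(b,b').$$

Take $a=u(x)$, $a'=u(x+h\alpha)$, $b=v(y)$ and $b'=v(y+h\beta)$. Divide by $h^2$ and let $h\to0$. Since $\rho\in W^{1,2}_{\rm loc}$, Lemma 1(ii) gives (19) in the sense of distributions.

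Replacing $\alpha$ by $-\alpha$ gives a locally integrable upper bound, so the mixed derivatives are locally integrable functions. Then (19) holds a.e. for all rational $\alpha,\beta$, and hence for all $\alpha,\beta$. □

*Proof of Theorem 2(i).* In Steps 1–3, $u$ is a solution of (1).

*Step 1: $u$ satisfies (2).* Let $f=d^2(u,p)$. Let $0\le\eta\le1$ be smooth and supported in a small ball of $\widetilde M$, and put $k=1-t\eta$ for small $t>0$. Define $v=ku\oplus(1-k)p$ on this ball. Extend $v$ equivariantly to the translates of the ball, and by $u$ elsewhere.

Comparison with a Euclidean triangle gives

$$d^2(v,v')\le kk'd^2(u,u')+(k-k')(kf-k'f'),$$

where primes denote values at a second point. Hence $v\in\mathcal C$ and $|\nabla v|^2\le k^2|\nabla u|^2+\langle\nabla k,\nabla(kf)\rangle$. Also, (8) gives $F(u,v)\le\frac t2\int\eta Bf\,d\mu$. Substituting in (1), dividing by $t$ and letting $t\to0$, we find

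$$\int\big(\eta Bf-\langle\nabla\eta,\nabla f\rangle\big)d\mu\ge2\int\eta|\nabla u|^2d\mu.\tag{20}$$

This is (2).

*Step 2: $u$ is continuous.* Each $f=d^2(u,p)$ is a nonnegative distributional subsolution of a smooth elliptic operator. It is therefore locally bounded, and so lies in $W^{1,2}_{\rm loc}$.

Fix $x_0$. Put $n=\dim M$ and $S(r)=\operatorname{ess\,sup}_{B_r(x_0)}f$. Testing (2) with a cutoff and using the weak Harnack inequality [28, Theorem 8.18], we get

$$\int_{B_r}|\nabla u|^2\le Cr^{-2}\int_{B_{2r}}(S(4r)-f)\le Cr^{n-2}\big(S(4r)-S(r)\big)=o(r^{n-2}).$$

By Lemma 1(iii), there are points $p_r$ such that the average of $d^2(u,p_r)$ over $B_{r/2}$ tends to $0$. The mean value inequality for subsolutions then gives $\operatorname{ess\,sup}_{B_{r/4}}d(u,p_r)\to0$. Since $x_0$ is arbitrary, $u$ has a continuous representative.

*Step 3: $u$ is locally Lipschitz.* Work in a chart, with $v=u$ in Lemma 3. Put $\sigma=(a^{ij})^{1/2}$. For small $r=|x-y|>0$, put $e=(x-y)/r$. Let $\nu$ be the unit vector in the direction of $\sigma(y)^{-1}e$, and let $O=I-2\nu\nu^{T}$. Define

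$$\mathcal L=L_x+L_y+2(1-r^2)\big(\sigma(x)O\sigma(y)\big)^{ij}\partial_{x_i}\partial_{y_j}.$$

Off the diagonal, $\mathcal L$ is smooth and elliptic. Let $\mathcal A$ be its principal symbol.

Apply (19) to corresponding columns of $\sigma(x)$ and $\sigma(y)O$, and sum over the columns. Combine the result with (2) in each variable, and with $|\nabla_x\rho|\le|\nabla u|(x)$ and $|\nabla_y\rho|\le|\nabla u|(y)$. This gives

$$\mathcal Lw\ge2\mathcal A(d\rho,d\rho).$$

By the chain rule, $\mathcal L\sqrt{w+\varepsilon}\ge0$ for every $\varepsilon>0$. Therefore $\mathcal L\rho\ge0$ off the diagonal.

On functions of $x-y$, the operator $\mathcal L$ has first-order coefficient $b(x)-b(y)$ and second-order coefficient

$$A=(1-r^2)NN^T+r^2(a(x)+a(y)),\qquad N=\sigma(x)-\sigma(y)+\frac{2e\nu^T}{|\sigma(y)^{-1}e|}.$$

For small $r$, we have $e^TAe\ge c>0$ and $\operatorname{tr}A-e^TAe\le Cr^2$. Thus, for a sufficiently small fixed $R$, the function $\zeta=r-r^2/(4R)$ satisfies

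$$\mathcal L\zeta\le-\frac c{2R}+CR\le-1\qquad(0<r<R).$$

Consider $\psi=K_1\zeta+K_2|x-x_0|^2$ on $U=\{|x-x_0|<R,\ 0<r<R\}$. Choose first $K_2$ and then $K_1$ so large that $\psi\ge\rho$ on $\partial U$ and $\mathcal L\psi\le0$ in $U$. This is possible because $\rho$ is bounded and vanishes on the diagonal.

The maximum principle gives $\rho\le\psi$. Hence $d(u(x_0),u(y))\le K_1|x_0-y|$ for $|x_0-y|<R$. The constants are locally uniform in $x_0$, so $u$ is $L$-harmonic.

*Step 4: the converse.* Let $u$ be equivariant and $L$-harmonic, and let $v\in\mathcal C$. Take a smooth $\eta\ge0$ supported in a chart, and a standard mollifier $k_\varepsilon$. Apply (20) with $p=v(y)$ and test function $\eta(x)k_\varepsilon(x-y)$, and integrate in $y$. In the term containing a derivative of $k_\varepsilon$, integrate by parts in $y$. We obtain

$$2\int\eta|\nabla u|^2d\mu\le\iint k_\varepsilon(x-y)\Big[\theta_u(x,v(y))(\eta B-\nabla\eta)-\eta\,a^{ij}(x)\partial_{x_i}\partial_{y_j}w\Big]d\mu(x)\,dy.$$

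By (19),

$$-a^{ij}(x)\partial_{x_i}\partial_{y_j}w\le a^{ij}(x)\big(\pi^u_{ij}(x)+\pi^v_{ij}(y)\big).$$

Letting $\varepsilon\to0$ and using (17), we find

$$\int\eta|\nabla u|^2d\mu\le\int\eta|\nabla v|^2d\mu+\int\theta_u(x,v(x))(\eta B-\nabla\eta)\,d\mu.$$

The form $\theta_u(x,v(x))$ descends to $M$. Summing over a partition of unity cancels the terms containing $\nabla\eta$. By (18), what remains is $\Psi(u)\le\Psi(v)+F(u,v)$. □

**Remark 1.** Suppose that $X$ is a Hadamard manifold and $u$ is smooth. Let $\tau_L(u)$ be the field with components $Lu^\alpha+a^{ij}\Gamma^\alpha_{\beta\gamma}\partial_iu^\beta\partial_ju^\gamma$. Then

$$L\,d^2(u,p)=-2\langle\tau_L(u),\exp_u^{-1}p\rangle+2|\nabla u|^2+E,$$

where $E\ge0$ and $E=O(d^2(u,p))$ as $p\to u(x)$. Thus (2) is equivalent to $\tau_L(u)=0$. Convexity of $\Psi$ and the first variation formula also give $\operatorname{res}(u)=\|\tau_L(u)\|_{L^2(\mu)}$.

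## 5. Asymptotic Behavior of the Resolvent

The next two lemmas express the degree in terms of $F$.

**Lemma 4.** *Let $G$ fix $\xi\in\partial X$. Write $b=b_\xi$ and $P_s=P_s^\xi$.*

*(i) For $u\in\mathcal C$, we have $F(u,P_su)=s\deg\xi$ and $\operatorname{res}(u)\ge-\deg\xi$.*

*(ii) For $u\in\mathcal H$, we have $\int_M(b\circ u-b\circ J_\lambda u)\,d\mu\ge-\lambda\deg\xi$.*

*(iii) If $u,v\in\mathcal H$ and $\int_M(b\circ u-b\circ v)\,d\mu\ge t\ge D(u,v)$, then $v=P_tu$.*

*Proof.* (i) The map $P_su$ is equivariant, with $D(u,P_su)=s$ and $\Psi(P_su)\le\Psi(u)$. Since $d(q,P_sp)\ge s+b(q)-b(p)$, we have

$$d^2(q,P_sp)-s^2\ge2s\big(b(q)-b(p)\big).$$

Put $p=u(x)$ and $q=u(\Phi_hx)$, integrate, and divide by $2h$. Letting $h\to0$ from both sides gives

$$F(u,P_su)=s\int_MB(b\circ u)\,d\mu=s\deg\xi.$$

Testing the definition of $\operatorname{res}(u)$ with $P_su$ gives the second assertion.

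(ii) Put $z=J_\lambda u$, and take $y=P_sz$ in (12). By (i),

$$-\lambda\deg\xi\le\int_M\frac{d^2(u,P_sz)-s^2-d^2(u,z)}{2s}\,d\mu.$$

The integrand is bounded in absolute value by $d(u,z)$, and it tends to $b\circ u-b\circ z$ as $s\to\infty$.

(iii) Equality holds throughout the chain

$$t\le\int_M(b\circ u-b\circ v)\,d\mu\le\int_Md(u,v)\,d\mu\le D(u,v)\le t.$$

Hence $b\circ u-b\circ v=d(u,v)=t$ a.e., which characterizes $P_tu$. □

**Lemma 5.** *Let $v_n\in\mathcal C$ satisfy $R_n:=D(\varphi,v_n)\to\infty$ and $\Psi(v_n)=o(R_n^2)$. Then $p_n=p(v_n)$ satisfies*

$$d(o,p_n)/R_n\to1,\qquad d(p_n,\gamma p_n)/R_n\to0\quad(\gamma\in G).\tag{21}$$

*If $p_n\to\xi\in\partial X$, then $G$ fixes $\xi$ and $F(\varphi,v_n)/R_n\to\deg\xi$.*

*Proof.* The limits (21) follow from (9) and (10). They show that the comparison angle at $o$ between $p_n$ and $\gamma p_n$ tends to $0$. Hence $p_n\to\xi$ implies $\gamma\xi=\xi$.

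Put $f_n=\big(d^2(\varphi,p_n)-d^2(o,p_n)\big)/(2R_n)$. By (17), (18) and (9),

$$\frac{F(\varphi,v_n)}{R_n}=\int_{\mathcal F}Bf_n\,d\mu+O\Big(\frac{\sqrt{\Psi(v_n)}}{R_n}\Big).$$

On compact sets, the $f_n$ are uniformly Lipschitz and converge uniformly to $b_\xi\circ\varphi$. Their derivatives therefore converge weak-$*$ in $L^\infty_{\rm loc}$. By (4), the integral tends to $\deg\xi$. □

We shall apply Lemma 5 to $z_\lambda=J_\lambda\varphi$, with $R_\lambda=D(\varphi,z_\lambda)$. Taking $y=\varphi$ in (12) gives

$$\Psi(z_\lambda)+F(\varphi,z_\lambda)+R_\lambda^2/\lambda\le\Psi(\varphi).\tag{22}$$

By Lemma 2(i), it follows that

$$\Psi(z_\lambda)\le\Psi(\varphi)+c(\varphi)R_\lambda.\tag{23}$$

This linear growth estimate replaces the energy bound that minimization would provide.

*Proof of Theorem 2(ii).* Lemma 4(i) shows that $m$ is at least the right side of (5). So we may assume that $m>0$.

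By Theorem 4, $R_\lambda/\lambda\to m$, and the segments $[\varphi,z_\lambda]$ converge to a ray $(y_t)_{t\ge0}$ in $\mathcal H$. Lemma 1(i) and (23) give $\Psi(y_t)\le\Psi(\varphi)$. Lemma 2 and (22) give

$$F(\varphi,y_t)=\lim_{\lambda\to\infty}\frac t{R_\lambda}F(\varphi,z_\lambda)\le-mt.$$

By (10), $d(p(y_s),p(y_t))$ differs from $|s-t|$ by a bounded amount. Hence the comparison angles at $o$ between these points tend to $0$ as $s,t\to\infty$. So $p(y_t)$ converges to some $\xi\in\partial X$. By Lemma 5, $\xi$ is fixed and $\deg\xi\le-m$. This proves (5), and shows that the supremum is attained.

For uniqueness, let $\xi$ be any fixed point of degree $-m$. Lemma 4(ii) and the convexity of $b_\xi$ give

$$\int_M(b_\xi\circ\varphi-b_\xi\circ y_t)\,d\mu\ge\lim_{\lambda\to\infty}\frac{t\lambda m}{R_\lambda}=t.$$

By Lemma 4(iii), $y_t=P^\xi_t\varphi$ for all $t$. Thus the ray $(y_t)$ determines $\xi$. □

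*Proof of Theorem 2(iii).* Suppose that there is no solution. Then $R_n\to\infty$ by Theorem 4(ii). By (23), Lemma 5 applies to $v_n=J_n\varphi$.

If a subsequence of $p_n=p(v_n)$ converged to some $\xi\in\partial X$, then $\xi$ would be fixed, and (22) would give $\deg\xi\le0$. This contradicts stability. For proper $X$ such a subsequence exists, and the proof is complete.

Now let $X$ be Gromov hyperbolic, so that the Gromov products at $o$ satisfy

$$(a|c)\ge\min\{(a|b),(b|c)\}-\delta.$$

A sequence with $(p_n|p_k)\to\infty$ converges to a boundary point. Indeed, the segments $[o,p_n]$ and $[o,p_k]$ stay uniformly close up to time $(p_n|p_k)$, and convexity of the metric makes them Cauchy on bounded intervals.

So no subsequence of $(p_n)$ has this property. By Ramsey's theorem and a diagonal argument, we may pass to a subsequence such that $(p_n|p_k)\le K_0$ for some $K_0$ and all $n\ne k$. For any $q\in X$, at most one index $n$ then has $(q|p_n)>K_0+\delta$. Taking limits along a nonprincipal ultrafilter, we obtain

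$$h(q):=\lim\big(d(q,p_n)-d(o,p_n)\big)=\lim\frac{d^2(q,p_n)-d^2(o,p_n)}{2R_n}\ge d(o,q)-2K_0-2\delta.$$

By Cauchy–Schwarz and (21), replacing $p_n$ by $\gamma^{-1}p_n$ does not change the second limit. This means that $h(\gamma q)-h(\gamma o)=h(q)$. Hence $\gamma\mapsto h(\gamma o)$ is a homomorphism to $\mathbb R$. It is bounded below, so it vanishes.

Thus $d(o,\gamma o)\le2K_0+2\delta$ for all $\gamma$. The circumcenter of this orbit is fixed by $G$, and the constant map with this value solves (1). This is a contradiction. □

*Proof of Theorem 2(iv).* Let the action be stable. A solution exists by (iii). Every solution $u$ satisfies $\Psi(u)+F(\varphi,u)\le\Psi(\varphi)$. So Lemma 5 would apply to a sequence of solutions going to infinity, and by properness it would yield a fixed point of degree at most $0$. Hence the solution set is bounded.

Conversely, let the solution set be bounded and contain $u$. By (ii), no degree is negative. Suppose that $\deg\xi=0$, and put $z=J_1(P^\xi_tu)$. Theorem 4(i) gives $D(z,u)\le t$, and Lemma 4(ii) gives $\int_M(b_\xi\circ u-b_\xi\circ z)\,d\mu\ge t$.

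By Lemma 4(iii), $z=P^\xi_tu$. Then (12) says that $P^\xi_tu$ solves (1). As $t$ is arbitrary, this contradicts boundedness. □

*Proof of Theorem 2(v).* By (ii) and (iii), it remains to find a solution when some fixed end $\xi$ has degree $0$.

Choose a smooth $f_0$ as in (4). Then $\int_MLf_0\,d\mu=\deg\xi=0$. By the Fredholm alternative, we may add a smooth function on $M$ to obtain $f$ with $Lf=0$. For a large constant $S$, define the equivariant map

$$u(x)=P^\xi_{s(x)}\varphi(x),\qquad s=b_\xi\circ\varphi-f+S>0.$$

Let $U$ be a relatively compact open set whose translates cover $\widetilde M$. Since $X$ is a tree, the rays from $\varphi(U)$ to $\xi$ share a subray $c$. For large $S$, we therefore have $u=c(\mathrm{const}-f)$ on $U$.

For each $p\in X$, it follows that $d(u,p)=|f-\alpha|+\beta$ on $U$, for constants $\alpha$ and $\beta\ge0$. Since $L|f-\alpha|\ge0$, we get $L\,d^2(u,p)\ge2|\nabla f|^2=2|\nabla u|^2$. Thus $u$ is $L$-harmonic. □

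## 6. Application to Non-Kähler Manifolds

A Hermitian form $\omega$ on a complex manifold of dimension $n\ge2$ is *astheno-Kähler* if $\partial\bar\partial\omega^{n-2}=0$ [10]. On a surface, every Hermitian form has this property.

Let $\mathbb H$ be a real hyperbolic space, possibly of infinite dimension. It is the upper sheet of $(p,p)=-1$, for the standard Lorentz form on the sum of $\mathbb R$ and a Hilbert space. It is a Gromov hyperbolic Hadamard space. Following Delzant and Py [29], who worked with Kähler groups, we pass from trees to $\mathbb H$.

**Lemma 6** (see [30, Theorem A]). *For a simplicial tree $T$ and $\kappa>1$, there are an isometric action of $\operatorname{Aut}(T)$ on some $\mathbb H$ and an equivariant map $\iota$ from the vertices of $T$ to $\mathbb H$ such that*

$$\cosh d(\iota x,\iota y)=\kappa^{d_T(x,y)}.$$

*The map $\iota$ extends to an equivariant embedding $\partial T\to\partial\mathbb H$.*

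**Theorem 5.** *Let $(M,\omega)$ be a compact connected astheno-Kähler manifold, and put $L=\Lambda_\omega i\partial\bar\partial$. Suppose that $G$ acts on a simplicial tree $T$, that it fixes no point of $T$, and that the action is stable. Then $M$ has a nonzero holomorphic section of $\operatorname{Sym}^2T^*M$ whose rank is everywhere at most one.*

*Proof.* Since $G$ is finitely generated and fixes no point, some $\gamma\in G$ has translation length $\ell>0$. Apply Lemma 6. In $\mathbb H$, the translation length of $\gamma$ is $\ell\log\kappa$, and its only fixed points at infinity are the images of the ends of its axis.

So every point of $\partial\mathbb H$ fixed by $G$ comes from a fixed end of $T$. Since $d(\iota x,\iota y)-d_T(x,y)\log\kappa\to\log2$ as $d_T(x,y)\to\infty$, the degree of that end is multiplied by $\log\kappa$. Hence the action on $\mathbb H$ is stable. Theorem 2 provides a Lipschitz solution $u:\widetilde M\to\mathbb H$ of (1).

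Let $e$ be an ambient vector and $\eta$ a test function with small support. Test (1) with the radial projection of $u+t\eta e$ to $\mathbb H$, extended equivariantly, and differentiate at $t=0$. This gives the weak equation

$$L(u,e)=|\nabla u|^2(u,e).$$

Scalar elliptic estimates are uniform over $e$ in the unit ball of the ambient Hilbert space. They give $u\in C^{1,1/2}_{\rm loc}$, and then $u\in C^\infty$ by iteration.

We now use the Siu–Sampson argument in the form of Jost and Yau [10]. Extend the Lorentz form complex bilinearly, and write

$$\alpha=i(\partial u\wedge\bar\partial u),\qquad i\partial\bar\partial u=\beta+\alpha u.$$

Here $\alpha$ is a semipositive $(1,1)$-form that descends to $M$. The real $(1,1)$-form $\beta$ takes values in $T_u\mathbb H$, and it is primitive by the equation for $u$. Since $(u,u)=-1$,

$$i\partial\bar\partial\alpha=-(i\partial\bar\partial u\wedge i\partial\bar\partial u)=-(\beta\wedge\beta)+\alpha\wedge\alpha.$$

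Wedge with $\omega^{n-2}$ and integrate over $M$. The left side gives $0$. The first term on the right gives a positive multiple of $\int|\beta|^2\omega^n$, by the Hodge–Riemann relation, and the second is pointwise nonnegative. Hence $\beta=0$ and $\operatorname{rank}\alpha\le1$.

Put $q=(\partial_au,\partial_bu)\,dz^adz^b$, which descends to $M$. It is holomorphic, because $\partial_{\bar c}\partial_au$ is a multiple of $u$. Its rank is at most one, because $\alpha$ is the Hermitian Gram matrix of the vectors $\partial_au$.

Suppose that $q=0$. On every holomorphic disc, $u$ is then weakly conformal and harmonic. By the Gauss equation, the induced metric has curvature at most $-1$ wherever it is nonzero. By the Ahlfors–Schwarz lemma, it is bounded by the Poincaré metric.

Using coordinate discs in a finite atlas of $M$, we conclude that $\operatorname{Lip}(u)\le C_M$, with $C_M$ independent of $\kappa$. For a fixed $x\in\widetilde M$, this gives

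$$\ell\log\kappa\le d(u(x),u(\gamma x))\le C_M\,d_{\widetilde M}(x,\gamma x).$$

This fails for large $\kappa$, so $q\ne0$ for such $\kappa$. □

A compact complex surface is of class VII if $b_1=1$ and its Kodaira dimension is $-\infty$. We use the following facts about the algebraic dimension $a$ of compact surfaces (see [31]).

- Surfaces with $a=2$ are projective, and surfaces with $a=1$ are elliptic.
- A surface with $a=0$ and a nonzero holomorphic one-form is a blown-up torus.
- A class VII surface with $a=1$ is a blown-up Hopf surface, so its fundamental group is virtually cyclic.

**Corollary 1.** *Let $M$ be a compact connected complex surface with odd first Betti number.*

*(i) If $\pi_1(M)$ acts on a simplicial tree with no fixed point and no fixed end, then $M$ is elliptic.*

*(ii) If $M$ is of class VII, there is no such action. In particular, $\pi_1(M)$ is not an amalgamated product $G_1*_{G_0}G_2$ with $G_1\ne G_0\ne G_2$.*

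*Proof.* (i) The action is stable, so Theorem 5 gives $q\ne0$. The analytic set $\{\theta\in T^*M:\theta^2=q\}$ is finite and surjective over $M$. Resolve an irreducible component that dominates $M$. This gives a compact surface $M'$, generically finite over $M$, on which the tautological holomorphic one-form is nonzero.

Generically finite surjections preserve the algebraic dimension. If $a(M)=0$, then $M'$ is a blown-up torus, and hence Kähler. Then $M$, as a holomorphic image of a compact Kähler manifold, has even first Betti number [32]. This is a contradiction. Since $M$ is not projective, $a(M)=1$.

(ii) If such an action existed, the proof of (i) would give $a(M)=1$, so $G$ would be virtually cyclic. It would preserve the axis of a hyperbolic element and exchange its two ends. Thus $G$ would map onto the infinite dihedral group with finite kernel, contradicting $b_1=1$.

Finally, a nontrivial amalgam acts on its Bass–Serre tree with no fixed point and no fixed end. □

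## 7. Examples

**Example 1.** Let $M$ be a closed oriented Riemannian surface of genus two. Map $G$ onto a free group of rank two, and then onto the affine group generated by $z\mapsto2z$ and $z\mapsto z+1$.

This group acts on the hyperbolic plane $\mathbb H^2$ and on the Bruhat–Tits tree $T$ of $\mathrm{PGL}_2(\mathbb Q_2)$. In both cases, $\infty$ is the only fixed boundary point. Its character takes the value $-\log2$ on $z\mapsto2z$ for $\mathbb H^2$, and the value $1$ for $T$. Both characters vanish on $z\mapsto z+1$.

Let $V$ be dual to the harmonic one-form whose periods are the character for $\mathbb H^2$, and put $L=\Delta+tV$. Then $\mu$ is the normalized area. With $A=\int_M|V|^2d\mu>0$, the two degrees are $tA$ and $-tA/\log2$. We obtain the following table.

| Target | $t<0$ | $t=0$ | $t>0$ |
|---|---|---|---|
| $\mathbb H^2$ | no solution, $m=-tA$ | no solution, $m=0$ | a solution exists |
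| $T$ | a solution exists | a solution exists | no solution, $m=tA/\log2$ |

Everything follows from Theorem 2, except nonexistence for $\mathbb H^2$ at $t=0$. There, a solution would minimize the energy. Since $P_s^\infty$ strictly contracts horizontal directions, its image would lie in one vertical line. This is incompatible with $z\mapsto z+1$.

Thus an arbitrarily small drift can create a solution where the energy has no minimizer. The middle column also shows that degrees alone cannot decide existence for actions that are semistable but not stable.

**Example 2.** Some assumption on $X$ is needed in Theorem 2(iii). Let $M=\mathbb R/\mathbb Z$ and $L=d^2/dx^2$. Let the generator of $G$ act on $X=\ell^2(\mathbb Z)$ by $p\mapsto Sp+e_0$, where $S$ is the shift.

Since $S$ fixes no nonzero vector, there is no fixed point at infinity, and the action is stable. An equivariant $L$-harmonic map would have the form $p+xv$, with $Sv=v$. Hence $v=0$ and $p-Sp=e_0$, which has no solution in $\ell^2(\mathbb Z)$.
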